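# THE RESOLVENT PARAMETER AND THE LIMITS OF ACCELERATION FOR MINIMUM NORM SOLUTIONS OF SPLIT EQUILIBRIUM PROBLEMS UNDER ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how closely the minimum norm solution of a split generalized mixed equilibrium problem in $\ell^2$ can be approximated in the worst case from $N$ resolvent evaluations with parameters at most $r$. Each equilibrium problem is assumed to have a linear error bound, and the two solution sets a joint error bound with modulus $\omega$. For normalized data the optimal error is of order $\min\{1,\rho\}$, where $\rho^2=\omega\big(\rho/\sqrt{N\min\{N,r\}}\big)$. The lower bound holds for randomized algorithms. If a demimetric fixed point constraint with a linear error bound is added and $r\ge1$, the factor $\min\{N,r\}$ disappears. In that case the inertial algorithm of Harbau and Ugwunnadi, with suitable parameters, has optimal order.

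2020 *Mathematics Subject Classification.* 47H09, 47J25, 90C60.

*Key words and phrases.* Split equilibrium problem, minimum norm, inertial algorithm, resolvent, error bound, lower complexity bound.

## 1. Introduction

Throughout, $K,K_1,K_2$ are nonempty closed convex subsets of real Hilbert spaces $H,H_1,H_2$. A mapping $S:K\to H$ with nonempty fixed point set $F(S)$ is $\tau$-demimetric, where $\tau<1$ (see [16]), if
$$\langle x-p,x-Sx\rangle\ge\tfrac{1-\tau}{2}\|x-Sx\|^2\quad\forall x\in K,\ p\in F(S).\tag{1.1}$$
Given $f,g:K\times K\to\mathbb R$, $B:K\to H$ and $\psi:K\to\mathbb R$, put
$$G(z,y)=f(z,y)+g(z,y)-g(z,z)+\langle Bz,y-z\rangle+\psi(y)-\psi(z).$$
The generalized mixed equilibrium problem, which extends that of Blum and Oettli [5], asks for $z\in K$ with $G(z,y)\ge0$ for all $y\in K$. Its resolvent $T_\zeta$ with parameter $\zeta>0$ sends $x\in H$ to the point $z\in K$ such that
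$$G(z,y)+\zeta^{-1}\langle y-z,z-x\rangle\ge0\quad\forall y\in K.$$

**Remark 1.1.** Our examples use two special cases.

1. If $f,g,B,\psi$ vanish, the solution set is $K$ and every $T_\zeta$ is the metric projection $P_K$.
2. If $K=H$ and $f,g,\psi$ vanish, the solution set is $B^{-1}(0)$ and $T_\zeta=(I+\zeta B)^{-1}$.

Split equilibrium problems go back to He [10]. Take one equilibrium problem on each $K_i$, with solution set $C_i$ and resolvents $T^i_\zeta$. Let $A:H_1\to H_2$ be bounded and linear, and let $S:K_1\to H_1$ be demimetric. We seek the element $x^*$ of least norm in
$$\Omega=\{x\in C_1\cap F(S):Ax\in C_2\}.$$

For split generalized equilibrium problems, Husain and Asad [11] gave a weakly convergent inertial method. To obtain strong convergence to $x^*$, Harbau and Ugwunnadi [9] proposed
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad 0\le\theta_n\|x_n-x_{n-1}\|\le\mu_n,\\ y_n=(1-\alpha_n)w_n+\alpha_n\mathcal J_nw_n,\\ z_n=(1-\beta_n)w_n+\beta_n\mathcal J_ny_n,\\ x_{n+1}=(1-\gamma_n-\delta_n)w_n+\gamma_n\mathcal J_nz_n,\end{cases}\tag{1.2}$$
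where
$$\mathcal J_n=\big((1-\lambda_n)I+\lambda_nS\big)\,T^1_{r_n}\big(I-\eta_nA^*(I-T^2_{r_n})A\big).\tag{1.3}$$
The inertial term is meant to speed up the method, but no rate is given in [9]. Moreover, all parameters $r_n\ge\epsilon>0$ are treated alike there. We ask how fast any method can be, and whether the size of $r_n$ matters.

Some regularity is needed for this question. Zhang et al. [18] showed that, without it, zero-respecting first-order methods cannot approximate the best minimizer of a convex function at any uniform rate. Under a Hölder error bound with exponent $\nu$, Barros et al. [3] recently obtained the error $O(N^{-\nu/(4-2\nu)})$ for Halpern iterations over an intersection of convex sets. Accelerated upper bounds are known when exact projections or gradients are available [4, 6]. The lower bounds of Park and Ryu [15] concern the residual of one operator, or the distance to a unique solution.

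We assume a linear error bound for each constituent problem and a joint error bound with modulus $\omega$, normalized as in Assumption 3.1. Let $\rho(M)$ be the positive solution of $\rho^2=\omega(\rho/\sqrt M)$. Our results are the following.

1. For $S=I$, the optimal error after $N$ resolvent calls with parameters at most $r\in(0,\infty]$ is of order $\min\{1,\rho(N\min\{N,r\})\}$. Thus acceleration multiplies the effective number of steps by $\min\{N,r\}$, and by no more.
2. For $\omega(t)=\kappa t$ and $S=I$, a small accuracy $\varepsilon$ costs of order $\max\{\kappa/\varepsilon,\ \kappa^2/(r\varepsilon^2)\}$ calls.
3. With $S$ present and $r\ge1$, the optimal order is $\min\{1,\rho(N)\}$, even for firmly nonexpansive $S$. Scheme (1.2), with the parameters of Theorem 3.6, attains the rate $\rho(N)$.
4. For Hölder moduli, the exponent of [3] is optimal for bounded resolvent parameters. With exact projections the optimal exponent is twice as large.

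These are dimension-free worst-case statements. The hard problems lie in $\ell^2$ and depend on $N$, $r$ and the algorithm.

The lower bounds use the chain method and the maximum function of Nemirovski and Yudin [13]. Splitting a chain into odd and even links comes from [1, 17], and dead zones against randomized algorithms are used in [17]. The main new ingredient is a monotone operator whose error bound constant is $1$, although each resolvent with parameter at most $r$ reveals only one new coordinate (Lemma 3.7). The matching algorithm uses Nesterov's acceleration [14] in the form of [2]. Its momentum is capped, as in the intermediate gradient methods of Devolder et al. [8].

## 2. Preliminaries

We write $d(x,C)$ for the distance from $x$ to $C$, and $t_+=\max\{t,0\}$. If $\Omega$ is closed and convex, $x^*=P_\Omega0$ and $\|x^*\|\le1$, then $\langle x^*,p-x^*\rangle\ge0$ for $p\in\Omega$. Hence
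$$h(x):=\langle x^*,x^*-x\rangle\le d(x,\Omega).\tag{2.1}$$

As in [9], all equilibrium problems satisfy the following conditions.

- **(C1)** $f(x,x)=0$, $f(x,y)+f(y,x)\le0$, and $f$ is upper hemicontinuous in its first argument and convex and lower semicontinuous in its second.
- **(C2)** $g$ is continuous, convex in its second argument, and $g(x,x)-g(x,y)-g(y,x)+g(y,y)\ge0$.
- **(C3)** $B$ is continuous and monotone, and $\psi$ is convex and lower semicontinuous.

**Lemma 2.1** ([5, 7]; see [9, Lemmas 2.1–2.3]). *Each $T_\zeta$ is everywhere defined, single-valued and firmly nonexpansive. Its fixed point set is the solution set $C$, which is closed and convex. In particular,*
$$\langle x-T_\zeta x,x-p\rangle\ge\|x-T_\zeta x\|^2\quad\forall x\in H,\ p\in C.\tag{2.2}$$
*The fixed point set of a demimetric mapping is also closed and convex.*

**Lemma 2.2** ([12]). *Let $T:H\to H$ be nonexpansive with $F(T)\neq\emptyset$, and let $x_{j+1}=\frac1{j+2}x_0+\frac{j+1}{j+2}Tx_j$. Then $\|x_k-Tx_k\|\le2d(x_0,F(T))/(k+1)$.*

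A *modulus* is a continuous nondecreasing function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$, $\omega(t)/t$ is nonincreasing and $\omega(t)\ge8t$. Since $\omega(t)/t^2$ decreases strictly from $\infty$ to $0$, for each $M>0$ there is exactly one $\rho=\rho(M)>0$ with
$$\rho^2=\omega(\rho/\sqrt M).$$

**Lemma 2.3.** *Let $\rho=\rho(M)$, $t_0=\rho/\sqrt M$, $0<\theta\le1$ and $t\ge0$. Then*

1. $\rho^2\min\{1,t/t_0\}\le\omega(t)\le\rho^2\max\{1,t/t_0\}$;
2. $\omega(t)-\theta Mt^2\le\rho^2/\theta$;
3. $\rho\ge8/\sqrt M$, *and* $\rho(M')\le\rho/\sqrt\theta$ *whenever* $M'\ge\theta M$.

*Proof.* Part (1) follows from $\omega(t_0)=\rho^2$ and the two monotonicity properties. With $u=t/t_0$, the left side of (2) is at most $\rho^2(\max\{1,u\}-\theta u^2)\le\rho^2/\theta$. For (3), note that $\rho^2\ge8t_0$. Also, by (1), $\rho'=\rho(M')$ satisfies $\rho'^2\le\rho^2\max\{1,\rho'/(\rho\sqrt\theta)\}$. □

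## 3. Main results

Fix a modulus $\omega$ and put
$$\Delta(x)=\max\{d(x,C_1),\ d(Ax,C_2),\ d(x,F(S))\}.$$
When $S=I$ the last term is redundant.

**Assumption 3.1.**

- **(D1)** Both equilibrium problems satisfy (C1)–(C3), $S$ is $\tau$-demimetric, $\|A\|\le1$, $\Omega\ne\emptyset$ and $\|x^*\|\le1$.
- **(D2)** $d(T^i_\zeta x,C_i)\le\zeta^{-1}\|x-T^i_\zeta x\|$ for $i=1,2$, $x\in H_i$ and $\zeta>0$. Also, $d(x,F(S))\le\ell\|x-Sx\|$ for $x\in K_1$.
- **(D3)** $d(x,\Omega)\le\omega(\Delta(x))$ whenever $\|x\|\le4$.

The first condition in (D2) is a linear error bound. It is automatic in Remark 1.1(1), and it reads $d(z,B^{-1}(0))\le\|Bz\|$ in Remark 1.1(2). Its constant is normalized to $1$, since multiplying $G$ by a positive number only rescales $\zeta$. It implies
$$d(x,C_i)\le(1+\zeta^{-1})\|x-T^i_\zeta x\|.\tag{3.1}$$

**Algorithm 3.2.** Let $S=I$ and $r\in[1,\infty]$. Put $r_n=\min\{n,r\}$ and $m_n=\min\{\frac{n+19}{20},\frac{r+1}2\}$. Starting from $x_1=u_1=0$, compute
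$$\begin{cases}w_n=u_n+(x_n-u_n)/m_n,\\ x_{n+1}=\frac{2n}{2n+3}\Big(x_n-\frac{m_n}2\big[(I-T^1_{r_n})w_n+A^*(I-T^2_{r_n})Aw_n\big]\Big),\\ u_{n+1}=u_n+(x_{n+1}-u_n)/m_n.\end{cases}$$

**Remark 3.3.** For $n\ge2$ we have $w_n=u_n+\frac{m_{n-1}-1}{m_n}(u_n-u_{n-1})$. So this is an inertial method whose momentum is limited by $r$. It uses the normalizations in Assumption 3.1, but neither $\omega$ nor the number of steps.

**Theorem 3.4.** *Let Assumption 3.1 hold with $S=I$. Then Algorithm 3.2 satisfies*
$$\|x_{N+1}-x^*\|\le135\,\rho(N\min\{N,r\})\quad\forall N\ge1.$$

*Proof.* Put $Lx=(x,Ax)$, $C=C_1\times C_2$ and $\Phi(x)=d(Lx,C)^2$. Then $\|L\|^2\le2$ and $\Phi\ge\Delta^2$. Write $E_n=\|x_n-x^*\|^2$, $\Phi_n=\Phi(u_n)$ and $h_n=h(u_n)$.

Fix $n$, let $m=m_n$, and define
$$e=\big((I-T^1_{r_n})w_n,\ (I-T^2_{r_n})Aw_n\big),\qquad \Lambda(x)=\|e\|^2+2\langle e,L(x-w_n)\rangle.$$
By (2.2), $\langle e,Lw_n-p\rangle\ge\|e\|^2$ for $p\in C$. Therefore $\Lambda(x^*)\le-\|e\|^2$. Moreover
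$$\|Lx-p\|^2\ge2\langle e,Lx-p\rangle-\|e\|^2\ge\Lambda(x),$$
so $\Lambda\le\Phi$. By (D2), $\sqrt{\Phi(x)}\le\|e+L(x-w_n)\|+\|e\|/r_n$. The Cauchy–Schwarz inequality then gives
$$\frac{r_n}{r_n+1}\Phi(x)\le\Lambda(x)+2\|x-w_n\|^2+\frac{\|e\|^2}{r_n}.$$
Take $x=u_{n+1}$ and multiply by $m^2$. Since $\Lambda$ is affine and $m\le(r_n+1)/2\le r_n$, we get
$$m(m-\tfrac12)\Phi_{n+1}\le m(m-1)\Phi_n+2m\langle L^*e,x_{n+1}-x^*\rangle+2\|x_{n+1}-x_n\|^2.$$
Now substitute $\frac m2L^*e=x_n-(1+\frac3{2n})x_{n+1}$ and $h(x_{n+1})=mh_{n+1}-(m-1)h_n$. This yields
$$\Big(1+\frac3n\Big)E_{n+1}-E_n\le\frac3n\big(mh_{n+1}-(m-1)h_n\big)-\frac m2\big((m-\tfrac12)\Phi_{n+1}-(m-1)\Phi_n\big).$$
Let $p_n=(n+1)(n+2)$. Multiply by $np_n$ and sum over $n\le N$. As $m_1=1$,
$$(N+1)p_{N+1}E_{N+1}\le6E_1+\sum_{n=1}^N(a_nh_{n+1}-b_n\Phi_{n+1}).\tag{3.2}$$
Here $a_N=3p_Nm_N$, $b_N=\frac12Np_Nm_N(m_N-\frac12)$, and for $n<N$,
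$$a_n=3p_nm_n-3p_{n+1}(m_{n+1}-1),$$
$$b_n=\tfrac12p_n\big[nm_n(m_n-\tfrac12)-(n+3)m_{n+1}(m_{n+1}-1)\big].$$

We have $0\le m_{n+1}-m_n\le\frac1{20}$ and $m_{n+1}-1\le\frac n{20}$. Thus $m_{n+1}(m_{n+1}-1)$ is bounded both by $m_n(m_n-\frac9{10})$ and by $\frac{21}{400}nm_n$. It follows that
$$0\le a_n\le3p_n,\quad b_n\ge3p_n\frac{nm_n}{25}\quad(n<N),\qquad b_N\ge a_N\frac{Nm_N}{25}.\tag{3.3}$$

Next we check that (D3) applies to the points $u_n$. Since $6+\sum a_n=(N+1)p_{N+1}$, inequality (3.2) bounds $E_{N+1}$ by a convex combination of $E_1,h_2,\dots,h_{N+1}$. Each $u_n$ is a convex combination of $x_1,\dots,x_n$, so $h_n\le\max_{k\le n}\sqrt{E_k}$. By induction on $N$, all $E_n\le1$, and hence $\|u_n\|\le2$.

Let $M=N\min\{N,r\}$ and $\rho=\rho(M)$. Then $nm_n/25\ge Mn^2/(500N^2)$ and $p_n\le6n^2$. By (2.1), (D3), (3.3) and Lemma 2.3(2), each summand in (3.2) with $n<N$ is at most $9000N^2\rho^2$. The last summand is at most $m_N\le N$ times this bound. Hence
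$$E_{N+1}\le6N^{-3}+18000\rho^2\le135^2\rho^2,$$
where we used $N^{-3}\le1/M\le\rho^2$. □

We turn to scheme (1.2). The next lemma extends the estimate of [3] to that scheme and to general moduli.

**Lemma 3.5.** *Let Assumption 3.1 hold, let $0<c\le1$, and let $\mathcal J_n:H_1\to H_1$ be any mappings with*
$$\|\mathcal J_nx-p\|^2\le\|x-p\|^2-c\Delta(x)^2\quad\forall x\in H_1,\ p\in\Omega.\tag{3.4}$$
*In (1.2) take $x_0=x_1=0$ and, for some $a\in(0,\frac12)$,*
$$\alpha_n,\beta_n,\gamma_n\in(a,1-a),\qquad\delta_n=\frac2{n+n_0},\quad n_0=\lceil4/a\rceil,\qquad\mu_n=\delta_n^{3/2}.$$
*Then $\|x_{N+1}-x^*\|\le C_0\,\rho(N)$ for all $N\ge1$, where $C_0$ depends only on $a$ and $c$.*

*Proof.* Write $x_{n+1}=(1-\delta_n)v_n$. The point $v_n$ is a convex combination of $w_n$ and $\mathcal J_nz_n$, with weight at least $a$ on the latter. Applying convexity and (3.4) to the three steps gives
$$\|v_n-p\|^2\le\|w_n-p\|^2-a^3c\Delta(w_n)^2\quad\forall p\in\Omega.$$
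In particular, $d(v_n,\Omega)\le d(w_n,\Omega)$ and $\|x_{n+1}-x^*\|\le(1-\delta_n)\|x_n-x^*\|+2\delta_n$. So $\|x_n-x^*\|\le2$ and $\|w_n\|\le4$.

Let $E_n=\|x_n-x^*\|^2$, $c_1=a^3c/16$ and $\rho=\rho(N)$. Expand the square of $x_{n+1}-x^*=(1-\delta_n)(v_n-x^*)-\delta_nx^*$. By (2.1), (D3) and Lemma 2.3(2), for $n\le N$,
$$\begin{aligned}E_{n+1}&\le(1-\delta_n)^2(\sqrt{E_n}+\mu_n)^2+\delta_n^2+2\delta_n\big[d(w_n,\Omega)-c_1n\Delta(w_n)^2\big]\\&\le(1-\delta_n)E_n+2\delta_n^2+2\delta_n\frac{N\rho^2}{c_1n}.\end{aligned}$$
Multiplying by $(n+n_0)(n+n_0-1)$ and summing, we obtain
$$N^2E_{N+1}\le n_0^2+8N+4(1+n_0)N^2\rho^2/c_1.$$
Since $1/N\le\rho^2$, the claim follows. □

In [9] the step size is $\eta_n=\eta(z_n)$, where
$$\eta(x)=\min\{\bar\eta,\ \|e\|^2/\|A^*e\|^2\},\qquad e=(I-T^2_{r_n})Ax,$$
and $\eta(x)=\bar\eta$ if $e=0$. This rule is implicit, because $z_n$ depends on $\eta_n$. We evaluate it instead at the point to which $\mathcal J_n$ is applied. For $\bar\eta\le1$ both readings give $\eta_n=\bar\eta$, so they coincide.

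**Theorem 3.6.** *Let Assumption 3.1 hold. Run (1.2)–(1.3) with this step size, the parameters of Lemma 3.5, $r_n\ge\epsilon>0$, and $\lambda_n$ in a compact subinterval of $(0,1-\tau)$. Then $\|x_{N+1}-x^*\|\le C_0\,\rho(N)$, where $C_0$ depends only on $a,\epsilon,\bar\eta,\ell,\tau$ and that interval.*

*Proof.* Given $x$, put $v=x-\eta(x)A^*e$ and $t=T^1_{r_n}v$. By (2.2) and (1.1), for $p\in\Omega$,
$$\|\mathcal J_nx-p\|^2\le\|x-p\|^2-\min\{1,\bar\eta\}\|e\|^2-\|v-t\|^2-\lambda_n(1-\tau-\lambda_n)\|t-St\|^2.$$
By (3.1), (D2) and $\|x-v\|\le\bar\eta\|e\|$,
$$\Delta(x)\le(1+\epsilon^{-1}+\bar\eta)\|e\|+(1+\epsilon^{-1})\|v-t\|+\ell\|t-St\|.$$
These two inequalities give (3.4), and Lemma 3.5 applies. □

We now construct the hard problems, with $A=I$ and $S=I$. Fix an integer $q\ge2$ and $D\in(0,1]$, and put
$$b=\sqrt{D/q},\qquad\sigma=\frac b{32q}.$$
Points of $X=\mathbb R^2\times\mathbb R^q$ are written $x=(t,s,y_1,\dots,y_q)$. Let $\Pi_k$ set $y_{k+1},\dots,y_q$ to zero. We call $T:X\to X$ a *chain map* if, for $0\le k<q$,
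$$|y_i|\le\sigma\ \ \forall i>k\quad\Longrightarrow\quad x-Tx=\Pi_{k+1}(I-T)\Pi_{k+1}x.$$

**Lemma 3.7.** *Let $2/q\le r<\infty$. There are a continuous monotone operator $B:X\to X$ and a polyhedron $C_2\subset X$ such that, with $C_1=B^{-1}(0)$ and $\Omega=C_1\cap C_2$:*

1. $d(x,C_1)\le\|Bx\|$ *for all $x$;*
2. *$P_{C_2}$ and $(I+\zeta B)^{-1}$, $0<\zeta\le r$, are chain maps;*
3. *$\Omega\neq\emptyset$, $\|x^*\|\le1$, and $y_i^*\ge b/8$ for all $i$;*
4. $d(x,\Omega)\le3\Delta(x)+\min\{D,\ 6\sqrt{qrD}\,\Delta(x)\}$ *for all $x$.*

*Proof.* For $x\in X$ put $c_i=(y_i+2i\sigma)/\sqrt{2r}$, and define recursively
$$v_0=s,\qquad u_i=2(v_{i-1}-c_i)_+,\qquad v_i=v_{i-1}-u_i\qquad(1\le i\le q).$$
Thus $v_{i-1}$ is reflected in the level $c_i$ whenever it lies above that level. With $a=b/\sqrt{8r}$, set
$$Bx=\Big(0,\ v_0-v_q,\ -\frac{u_1}{\sqrt{2r}},\dots,-\frac{u_q}{\sqrt{2r}}\Big),$$
$$C_2=\big\{x:\ (t,s)=(\tfrac12+D\xi,\ a(1-\xi))\text{ for some }\xi\in[0,1],\ \ c_i\ge0\ \forall i\big\}.$$

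To prove monotonicity, let $[\,\cdot\,]$ denote the difference between the values of a quantity at two points. We have
$$c_i=\tfrac12(v_{i-1}+v_i)+(c_i-v_{i-1})_+.\tag{3.5}$$
As functions of $v_{i-1}-c_i$, the quantity $u_i$ is nondecreasing and the last term of (3.5) is nonincreasing. Hence $[u_i][c_i]\le\frac12([v_{i-1}]^2-[v_i]^2)$. Summing over $i$ gives
$$\langle[Bx],[x]\rangle=[v_0]([v_0]-[v_q])-\sum_i[u_i][c_i]\ge\tfrac12([v_0]-[v_q])^2\ge0.$$

(1) Clearly $C_1=\{x:s\le c_i\ \forall i\}$. By (3.5),
$$v_i\le c_i-u_i/2.\tag{3.6}$$
Since the $v_i$ are nonincreasing, $v_q\le\min_ic_i$. Replacing $s$ by $v_q$ therefore gives a point of $C_1$ at distance $v_0-v_q\le\|Bx\|$.

(2) The projection $P_{C_2}$ acts separately on $(t,s)$ and on each $y_i$, and it fixes $y_i$ when $|y_i|\le\sigma$. So it is a chain map.

For the resolvent, suppose that $|y_i|\le\sigma$ for $i>k$. Let $B'$ be defined like $B$, but with the recursion stopped at $k+1$. It is a continuous monotone operator on $\mathbb R^2\times\mathbb R^{k+1}$, so there is a unique $z'$ with
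$$z'+\zeta B'z'=(t,s,y_1,\dots,y_{k+1}).$$
Put $z=(z',y_{k+2},\dots,y_q)$. The last coordinate of this equation, together with $\zeta\le r$ and (3.6), gives
$$c_{k+1}(x)=c_{k+1}(z)-\frac\zeta{2r}u_{k+1}(z)\ge v_{k+1}(z).$$
For $i>k+1$, the offsets $2i\sigma$ ensure that $c_i(z)=c_i(x)\ge c_{k+1}(x)$. Hence $u_i(z)=0$ for all these $i$. It follows that $Bz=(B'z',0)$ and $z+\zeta Bz=x$. So $x-z$ lies in the range of $\Pi_{k+1}$ and depends only on $\Pi_{k+1}x$, as required.

(3) The point with $\xi=0$ and all $y_i=b/2$ belongs to $\Omega$. Its squared norm is $\frac14+a^2+\frac D4\le\frac14+\frac D2<1$. Since $t^2\ge\frac14+D\xi$ on $C_2$, the point $x^*$ has $\xi\le\frac12$. Thus $c_i(x^*)\ge a/2$, and $y_i^*\ge b/4-2q\sigma\ge b/8$.

(4) Let $(t,s,y)$ and $(t',s',y')$ be the projections of $x$ onto $C_2$ and $C_1$. They are at most $2\Delta$ apart, where $\Delta=\Delta(x)$. Put
$$s''=\min\{s,s'_+\},\qquad y''_i=\max\{y_i,y'_i\},\qquad t''=t+D(s-s'')/a.$$
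Then $(t'',s'',y'')\in\Omega$. Also $\|(s'',y'')-(s,y)\|\le2\Delta$ and $0\le t''-t\le\min\{D,2\Delta D/a\}$. Finally, $2D/a\le6\sqrt{qrD}$. □

For large $r$ we need a second example, on which the resolvent parameter has no effect.

**Lemma 3.8.** *There are polyhedra $C_1,C_2\subset X$ whose projections are chain maps, such that $\Omega=C_1\cap C_2$ satisfies Lemma 3.7(3) and*
$$d(x,\Omega)\le3\Delta(x)+\min\{D,\ 4q\sqrt D\,\Delta(x)\}\quad\forall x\in X.$$

*Proof.* Put $y_0=a=b/4$ and write $t=\frac12+D\xi$. The coordinate $s$ is unconstrained. For $j=1,2$ define
$$Q=\{x:0\le\xi\le1,\ -\sigma\le y_i\le y_{i-1}+2\sigma\ \ (1\le i\le q)\},$$
$$V_j(y)=\sum_{\substack{1\le i\le q\\ i\equiv j\ (\mathrm{mod}\ 2)}}(y_{i-1}-y_i-2\sigma)_+,\qquad C_j=\{x\in Q:V_j(y)\le2a\xi\}.$$
Each $V_j$ is $\sqrt q$-Lipschitz. On $Q$ we have $V_j(y)\le\sum_{i=1}^q(y_{i-1}-y_i+2\sigma)\le2a$.

Suppose that $|y_i|\le\sigma$ for $i>k$, and choose $k'\in\{k,k+1\}$ with $k'\equiv j\pmod 2$. A point of $C_j$ stays in $C_j$ if its $y$-coordinates beyond $k'$ are replaced by any numbers in $[-\sigma,\sigma]$. Hence $P_{C_j}$ leaves these coordinates of $x$ unchanged. Its other coordinates are those of the projection of $\Pi_{k'}x$ onto $\Pi_{k'}C_j$. So $P_{C_j}$ is a chain map.

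The point with $\xi=s=0$ and all $y_i=a$ lies in $\Omega$ and has squared norm $\frac14+\frac D{16}$. Thus $\|x^*\|\le1$, and $x^*$ has $\xi\le\frac1{16}$. Consequently
$$y_i^*\ge a-V_1(y^*)-V_2(y^*)-2q\sigma\ge a/2=b/8.$$

Finally, let $P_{C_1}x$ and $P_{C_2}x$ have coordinates $(\xi,y)$ and $(\xi',y')$. In $P_{C_1}x$, raise $\xi$ to $\xi''=\max\{\xi,V_2(y)/(2a)\}\le1$. This gives a point of $\Omega$. Since $V_2(y)\le2a\xi'+2\sqrt q\,\Delta$ and $D|\xi'-\xi|\le2\Delta$, the distance moved is
$$D(\xi''-\xi)\le\min\{D,\ 2\Delta+4q\sqrt D\,\Delta\}.$$
Adding $\|x-P_{C_1}x\|\le\Delta$ completes the proof. □

From now on let $H_1=H_2=\ell^2$. An *$(N,r)$-algorithm* knows $A$ and $\omega$, makes $N$ calls, and then outputs a point $\hat x$. Each call returns one value $T^1_\zeta x$, $T^2_\zeta x$ or $Sx$, where $\zeta\le r$ is finite. The calls and the output are arbitrary measurable functions of the earlier answers and of a random seed.

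**Theorem 3.9.** *Let $N\ge1$ and $r\in(0,\infty]$, and fix an $(N,r)$-algorithm. In each of the following cases there is a problem satisfying Assumption 3.1, with $A=I$, on which*
$$\|\hat x-x^*\|\ge\tfrac1{340}\min\{1,\rho(M)\}$$
*with probability at least $9/10$:*

1. *$M=N\min\{N,r\}$ and $S=I$. For $r=\infty$, all resolvents can be taken to be metric projections.*
2. *$M=N$, $S$ is firmly nonexpansive, and $\ell=2$.*

*Proof.* (1) If $r<1/N$, replacing $r$ by $1/N$ leaves $\min\{1,\rho(M)\}=1$ unchanged. So assume $Nr\ge1$. Let
$$q=2N,\qquad\rho=\rho(M),\qquad D=\min\{1,\rho^2\}/24^2.$$
Use Lemma 3.7 if $r\le q$, and Lemma 3.8 otherwise. By Remark 1.1 we obtain two equilibrium problems on $X$ satisfying (D1) and (D2). Since $q\min\{q,r\}\le4M$, Lemma 2.3(1) gives
$$d(x,\Omega)\le3\Delta+\min\{D,12\sqrt{MD}\,\Delta\}\le3\Delta+\tfrac12\min\{\rho^2,\rho\sqrt M\,\Delta\}\le\omega(\Delta).$$
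Thus (D3) holds on all of $X$.

Given indices $2<j_1<\dots<j_q$, let $U:X\to\ell^2$ be the isometry that places $t,s,y_1,\dots,y_q$ in positions $1,2,j_1,\dots,j_q$. Replace $B$ by $UBU^*$ and each set $C$ by $\{x:U^*x\in C\}$. Assumption 3.1 is preserved, and the minimum norm solution becomes $Ux^*$. Each resolvent $T$ becomes $I-U(I-T)U^*$.

We choose the indices, which are not random, by simulating the algorithm. Suppose that $j_1,\dots,j_{k-1}$ have been chosen and the first $k-1$ calls have been answered. The $k$th query $\chi_k$ is then a random element of $\ell^2$, so its coordinates tend to zero almost surely. Choose $j_k$, larger than the previous indices, so that
$$\mathbb P\Big(\sup_{j\ge j_k}|(\chi_k)_j|>\sigma\Big)\le\frac1{10(N+1)}.\tag{3.7}$$
If the call asks for the map $T$, answer it with
$$\chi_k-U\Pi_k(I-T)\Pi_kU^*\chi_k.$$
This answer involves only $j_1,\dots,j_k$. After $N$ calls, choose $j_{N+1}$ by (3.7) for the output $\chi_{N+1}$. Choose the remaining indices arbitrarily in increasing order.

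With probability at least $9/10$, none of the $N+1$ events in (3.7) occurs. In that case the chain property shows that every simulated answer is the true one, so $\hat x=\chi_{N+1}$. In positions $j_{N+1},\dots,j_{2N}$, the coordinates of $\hat x$ are at most $\sigma\le b/64$, while those of $Ux^*$ are at least $b/8$. Therefore
$$\|\hat x-Ux^*\|\ge\frac{b\sqrt N}{10}=\frac{\sqrt{D/2}}{10}\ge\frac{\min\{1,\rho\}}{340}.$$

(2) Use Lemma 3.7 with its parameter $r$ equal to $1$, and put $S=(I+B)^{-1}$. This mapping is firmly nonexpansive, and (3.1) gives $\ell=2$. Let both equilibrium problems be as in Remark 1.1(1), with $K_1=X$ and $K_2=C_2$. Then $\Omega$ and $\Delta$ are those of Lemma 3.7. Every available map is a chain map, whatever the resolvent parameter. The argument of (1) now applies with $M=N$. □

We say that a class of problems has *optimal error of order $R$* if two things hold. Some deterministic $(N,r)$-algorithm has error at most a constant times $R$ on the whole class. Every $(N,r)$-algorithm has error at least a positive constant times $R$, with probability at least $9/10$, on some member of the class.

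**Theorem 3.10.** *Let $\omega$ be a modulus and $N\ge1$.*

1. *For $r\in(0,\infty]$, the problems in $\ell^2$ satisfying Assumption 3.1 with $S=I$ have optimal error of order*
$$\min\{1,\ \rho(N\min\{N,r\})\},$$
*with absolute constants.*
2. *For $r\in[1,\infty]$, $\tau\in[-1,1)$ and $\ell\ge2$, the problems in $\ell^2$ satisfying Assumption 3.1 have optimal error of order $\min\{1,\rho(N)\}$, with constants depending only on $\tau$ and $\ell$.*

*Proof.* A firmly nonexpansive mapping with a fixed point is $\tau$-demimetric for every $\tau\in[-1,1)$. So Theorem 3.9 gives both lower bounds.

The output $0$ has error at most $1$. By Lemma 2.3(3), this settles the upper bounds when the argument of $\rho$ is at most $64$. The same lemma shows that changing that argument by a constant factor changes $\rho$ by at most a constant factor. Part (2) therefore follows from Theorem 3.6 with $r_n=1$, which uses nine calls per iteration. For $r\ge1$, part (1) follows from Theorem 3.4, which uses two.

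It remains to treat $r<1$ and $Nr>64$. Let $R_ix$ be the iterate of Lemma 2.2 with $T=T^i_r$, $x_0=x$ and $k=\lfloor8/r\rfloor$. Then $\|R_ix-p\|\le\|x-p\|$ for $p\in C_i$. By (3.1) and Lemma 2.2, $d(R_ix,C_i)\le\frac12d(x,C_i)$. Hence
$$\langle x-R_ix,x-p\rangle\ge\tfrac12\|x-R_ix\|^2,\qquad d(x,C_i)\le2\|x-R_ix\|.$$
Put $e=(x-R_1x,\ Ax-R_2Ax)$ and $\mathcal Jx=x-\frac14L^*e$, where $Lx=(x,Ax)$. For $p\in\Omega$,
$$\|\mathcal Jx-p\|^2\le\|x-p\|^2-\tfrac18\|e\|^2\le\|x-p\|^2-\tfrac1{32}\Delta(x)^2.$$
An iteration of (1.2) with $\mathcal J_n=\mathcal J$ costs at most $48/r$ calls. Lemma 3.5 with $a=\frac14$ and $\lfloor Nr/48\rfloor$ iterations completes the proof. □

Solving the equation for $\rho$ gives the following corollaries.

**Corollary 3.11.** *Let $\omega(t)=\kappa\max\{t,t^\nu\}$ with $\kappa\ge8$ and $0<\nu\le1$. In Theorem 3.10(1) the optimal error is of order*
$$\min\Big\{1,\ \Big(\frac{\kappa^2}{(N\min\{N,r\})^{\nu}}\Big)^{\frac1{4-2\nu}}\Big\}.$$
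*For $\nu=1$ and $0<\varepsilon<1/340$, the number of calls needed for accuracy $\varepsilon$ is of order*
$$\max\Big\{\frac\kappa\varepsilon,\ \frac{\kappa^2}{r\varepsilon^2}\Big\}.$$

**Corollary 3.12.** *For the same $\omega$, consider the split feasibility problems in $\ell^2$ that satisfy Assumption 3.1, so that $S=I$ and $T^i_\zeta=P_{K_i}$. Their optimal error after $N$ projections is of order $\min\{1,(\kappa N^{-\nu})^{1/(2-\nu)}\}$. The same holds if $A=I$ is imposed.*

**Remark 3.13.** Condition (3.4) is the decrease hypothesis of Barros et al. [3]. In Lemma 3.7 with $r=1$, it is satisfied with $c=\frac14$ by the nonexpansive mapping $P_{C_2}(I+B)^{-1}$, each evaluation of which costs two calls. Hence no method that uses only such a mapping can improve their exponent $\nu/(4-2\nu)$ in a dimension-free estimate. Resolvent parameters of size $N^p$, $p\ge0$, raise the optimal exponent for $S=I$ to exactly
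$$\frac{\nu\,(1+\min\{p,1\})}{4-2\nu}.$$
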